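# The cost of keeping the purification in one-shot quantum compression and correlated sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following task.

$\mathcal T$: Alice has a description of an $N$-dimensional state $\rho$, and Bob has a description of a state $\sigma$ with $\rho\le 2^c\sigma$. Neither knows the other's state. Using shared entanglement, they must prepare a purification of $\rho$ with fidelity at least $1-\varepsilon$. Bob is to hold $\rho$ and Alice the purifying register.

Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [2014] gave a one-way protocol for the version in which only Bob's marginal matters. We show that keeping the purification is exponentially more expensive as a function of the error. For $1\le c\le\log N$ and $0\le\varepsilon\le1/4$, the one-way cost of $\mathcal T$ is
$$\Theta\big(\min\{\log N,\ c/\sqrt\varepsilon\}\big)\ \text{bits}.$$
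In unrestricted dimension it is $(1+o(1))\pi c/\sqrt{8\varepsilon}$ as $c\to\infty$ and $\varepsilon\to0$. In contrast, $c+2\log(1/\varepsilon)+O(1)$ bits from Alice suffice if the purification is not required, or if Bob may send one short reply.

Our second result concerns correlated sampling. Suppose that $\|\rho-\sigma\|_1\le\delta\le1$, with $\delta$ known, and that no communication is allowed. In unrestricted dimension, the optimal worst-case infidelity for preparing the purification is $\Theta(\delta^{2/3})$.

## 1 Introduction

Braverman and Rao [BR11] showed how a sender can exploit a receiver's prior without knowing it. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [AJM+14] extended this to quantum states. In their protocol Alice knows $\rho$, Bob knows $\sigma$, and both know a bound $c$ on the relative entropy $\mathrm S(\rho\|\sigma)$. After one message of $O((c+1)/\varepsilon^4)$ bits, Bob holds $\rho$ with fidelity $1-O(\varepsilon)$.

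One of their motivations was to compress quantum protocols with several rounds. In such a protocol, the sender's later actions can use her entanglement with the message. Their construction does not preserve this entanglement, because Bob is left with an auxiliary register that is correlated with the eigenvalues of $\rho$. We ask how far their result can be strengthened to preserve it.

$\mathcal T$: Alice is given a description of $\rho$ and Bob a description of $\sigma$, both states on $\mathbb C^N$. They share entanglement. Alice outputs a register $A$ and Bob a register $B$. The joint output must have fidelity at least $1-\varepsilon$ with
$$|\psi_\rho\rangle=(I\otimes\sqrt\rho)\sum_{u=1}^N|u\rangle_A|u\rangle_B .$$

The choice of purification is immaterial, since Alice knows $\rho$.

Our main result concerns the promise $\rho\le2^c\sigma$, which is the basic case behind [BR11] and [AJM+14]. The table gives dimension-independent bounds for $c\ge1$ and $0<\varepsilon\le1/4$.

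| Prior $\sigma$ | Purification kept | Reply from Bob | Bits from Alice |
|---|---|---|---|
| public | yes | none | at most $c+\log\log\frac1\varepsilon+O(1)$, by the method of [JRS05] |
| private | no | none | at most $c+2\log\frac1\varepsilon+O(1)$ (Theorem 3.1) |
| private | yes | $\log(c+\log\frac1\varepsilon)+O(1)$ bits | at most $c+2\log\frac1\varepsilon+O(1)$ (Theorem 3.1) |
| private | yes | none | $\Theta(c/\sqrt\varepsilon)$ (Corollary 4.5) |

So the large cost arises only when a private prior, the purification and one-way communication are all required. For example, take $c=1$ and $\varepsilon=1/\log^2N$. A one-way protocol then needs $\Omega(\log N)$ bits, which is within a constant factor of teleportation. With a reply, $O(\log\log N)$ bits suffice. We also find the leading constant $\pi/\sqrt8$ for large $c$ and small $\varepsilon$. The lower bound allows any amount of entanglement and uses only diagonal inputs.

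Under the weaker promise $\mathrm S(\rho\|\sigma)\le c$, in the same parameter range and in unrestricted dimension, the one-way cost of $\mathcal T$ lies between
$$c/\varepsilon-O(\log(c/\varepsilon))\quad\text{and}\quad(c+4)/\varepsilon+O(\log(c/\varepsilon))$$
(Theorems 3.1 and 4.6). The upper bound strengthens the compression theorem of [AJM+14] in both its output and its cost.

The second protocol of [AJM+14] performs correlated sampling from states that are close in trace distance. We ask for the purification there too.

$\mathcal T_1$: Perform $\mathcal T$ without communication, under the promise $\|\rho-\sigma\|_1\le\delta$.

In unrestricted dimension the optimal error is $\varepsilon=\Theta(\delta^{2/3})$ (Theorem 5.1). Classical correlated sampling, by comparison, has error $O(\delta)$.

### Our techniques

Our protocols use the rejection sampling of [BR11, AJM+14] with a different auxiliary state. When Alice succeeds, each eigenvector of $\rho$ on Bob's side carries a wave packet located at the logarithm of its eigenvalue. Bob must erase this packet, and his prior tells him its location to within about $c$. A packet of width $W$ can be erased with error $O(c^2/W^2)$, and it costs about $W$ bits.

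The lower bound shows that every one-way protocol faces this trade-off. The inputs consist of many blocks, each labelled by a node of a tree. Bob's node is either Alice's node or its parent. Since the target is pure, Bob's leftover registers are nearly decoupled from his output. They hold little information about the inputs, so they are nearly independent of Alice's label in a typical block.

We then follow the distribution of a log-likelihood ratio down the tree. With $m$ bits of communication, this distribution is essentially confined to $[0,m]$. Each step translates it by $c$, while moving the underlying state by only about $\sqrt{8\varepsilon}$. A Wirtinger-type inequality gives $\pi c/m\le(1+o(1))\sqrt{8\varepsilon}$. Bob's states need not commute, and Claim 4.3 supplies the continuity estimate that handles this without losing the constant.

### Related work

For a public prior, the protocol of Jain, Radhakrishnan and Sen [JRS05] steers shared copies of $\psi_\sigma$ to $\psi_\rho$, and so keeps the purification. Later work gives nearly tight bounds for remote state preparation [BNR18, KL26], where the receiver has no private input. Hayden and Winter [HW03] bounded the communication needed to convert between known entangled states. Their obstruction disappears when arbitrary shared entanglement is allowed [vDH03], whereas ours remains. Leung and Shor [LS03] showed that exact remote state preparation that is oblivious to the receiver costs as much as teleportation. Our Claim 4.2 derives an approximate form of obliviousness from the purity of the target.

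The sampling theorem of [AJM+14] asks for exact marginals and agreeing measurements, a different requirement from $\mathcal T_1$. Dinur, Steurer and Vidick [DSV13] introduced correlated sampling of pure states. The best bound we know for that problem is Song's [Son26], restated in [Jai26, Fact 2.22]. It gives infidelity linear in the Euclidean distance between the two descriptions. For $\mathcal T_1$ that distance can be of order $\sqrt\delta$. Theorem 5.1 improves the resulting exponent from $1/2$ to $2/3$ and shows that $2/3$ is optimal.

Several tools are borrowed. The likelihood-ratio distribution is due to Nussbaum and Szkoła [NS09]. Smooth labels for logarithmic eigenvalues appear in [Son26], and the sine window is familiar from quantum clocks [BDM99]. Claim 4.3 uses the method of positive definite functions for norm inequalities [BP00]. The lower bound in Section 5 is a quantitative form of the orthogonality of modular eigenoperators with different eigenvalues.

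### Organization

Section 2 fixes notation. Section 3 gives the compression protocols, and Section 4 the lower bounds. Section 5 treats correlated sampling, and Section 6 lists open questions.

## 2 Preliminaries

### Information theory

We write $\log$ for the binary logarithm, $\mathrm i$ for the imaginary unit, and a bar for complex conjugation in the standard basis. The relative entropy is $\mathrm S(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. For positive semidefinite operators $\varphi,\chi$ of any trace, the fidelity and the Bures distance are given by
$$\mathrm F(\varphi,\chi)=\|\sqrt\varphi\sqrt\chi\|_1,\qquad d(\varphi,\chi)^2=\operatorname{Tr}\varphi+\operatorname{Tr}\chi-2\mathrm F(\varphi,\chi).$$

**Fact 2.1** (see [Wat18]). The function $d$ is a metric, equal to the least Euclidean distance between purifications. It is unchanged by isometries and by tensoring both arguments with a state. Its square is jointly convex.

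**Fact 2.2** ([MDS+13], [PS70]). For states $\rho$ and $\sigma$,
$$d(\rho,\sigma)^2\le-2\log\mathrm F(\rho,\sigma)\le\mathrm S(\rho\|\sigma),\qquad \|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1 .$$

**Fact 2.3.** Let $X=X_1\dots X_n$ have independent classical coordinates. Suppose that, given $X=x$, a register $E$ is in a state $J_x\le2^\lambda\tau$, where $\tau$ is a fixed state. Then $\sum_i\mathrm I(X_i:E)\le\lambda$.

*Proof.* By the chain rule and strong subadditivity, the sum is at most $\mathrm I(X:E)$. This is at most $\mathbb E_x\mathrm S(J_x\|\tau)\le\lambda$. ∎

Let $\varphi=\sum_ia_i|a_i\rangle\langle a_i|$ be positive semidefinite, and let $\tau=\sum_jb_j|b_j\rangle\langle b_j|$ be a state whose support contains that of $\varphi$. Unless stated otherwise, sums run over nonzero eigenvalues. Define a measure on $\mathbb R$ by
$$\nu_{\varphi,\tau}(f)=\sum_{i,j}a_i|\langle a_i|b_j\rangle|^2f\Big(\log\frac{a_i}{b_j}\Big).$$
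It has mass $\operatorname{Tr}\varphi$ and does not depend on the choice of eigenbases. When $\varphi$ is a state, its mean is $\mathrm S(\varphi\|\tau)$.

**Fact 2.4.** For $u\ge0$, the mass of $\nu_{\varphi,\tau}$ below $-u$ is at most $2^{-u}$. If $\varphi\le2^\lambda\tau$, its mass above $\lambda+u$ is at most $2^{-u}\operatorname{Tr}\varphi$.

*Proof.* We have $\nu_{\varphi,\tau}(2^{-z})\le\operatorname{Tr}\tau=1$. If $\varphi\le2^\lambda\tau$, then $\sqrt\varphi\,\tau^{-1}\sqrt\varphi\le2^\lambda I$, so $\nu_{\varphi,\tau}(2^z)=\operatorname{Tr}\varphi^2\tau^{-1}\le2^\lambda\operatorname{Tr}\varphi$. Apply Markov's inequality. ∎

### Communication complexity

A protocol starts from a shared state of arbitrary finite dimension. This state may depend on the public parameters but not on the inputs. In a one-way protocol, Alice performs a local operation and sends $m$ classical bits, and Bob then performs a local operation.

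Let $\mathrm C_\infty(N,c,\varepsilon)$ be the least $m$ for which a one-way protocol solves $\mathcal T$ on every pair with $\rho\le2^c\sigma$. Define $\mathrm C_1(N,c,\varepsilon)$ in the same way for the promise $\mathrm S(\rho\|\sigma)\le c$. Both are nondecreasing in $N$ and $c$, and nonincreasing in $\varepsilon$. By teleportation, our lower bounds apply to quantum messages after division by two.

## 3 Compression protocols that keep the purification

**Theorem 3.1.** Let $c\ge1$ and $0<\varepsilon\le1/4$. The following hold for every $N$.

1. $\mathrm C_\infty(N,c,\varepsilon)\le\dfrac{\pi(c+9)}{\sqrt{8\varepsilon}}+O\big(c+\log\frac1\varepsilon\big)$.
2. $\mathrm C_1(N,c,\varepsilon)\le\dfrac{c+4}{\varepsilon}+O\big(\log\frac c\varepsilon\big)$.
3. Under the promise $\rho\le2^c\sigma$, task $\mathcal T$ can be solved with $c+2\log\frac1\varepsilon+O(1)$ bits from Alice, followed by $\log(c+\log\frac1\varepsilon)+O(1)$ bits from Bob. Without the reply, Bob's marginal still has fidelity at least $1-\varepsilon$ with $\rho$.

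*Proof.* Write $\rho=\sum_ia_i|a_i\rangle\langle a_i|$ and $\sigma=\sum_jb_j|b_j\rangle\langle b_j|$. Put $\alpha_i=\lceil\log a_i\rceil$ and $\beta_j=\lceil\log b_j\rceil$. All three parts use one protocol, with the following parameters:

- an error $\eta\in(0,1)$, and integers $W\ge1$ and $L\ge W-1$;
- a real unit vector $h$ supported on $\{0,\dots,W-1\}$, with translates $|h_\alpha\rangle=\sum_th(t-\alpha)|t\rangle$;
- contractions $G_\beta$ from $\ell_2(\mathbb Z)$ to a register $M$, with $G_\beta|t\rangle=0$ for $t>\beta+L$.

Let $k=L+3+\lceil\log(1/\eta)\rceil$. We first describe the protocol with infinite resources.

> **Shared resources.** Copies, numbered $1,2,\dots$, of
> $$|S\rangle=R^{-1/2}\sum_{u=1}^N|u,u\rangle\otimes\sum_{t\in\mathbb Z,\ t\le L}2^{t/2}|t,t\rangle,\qquad R=N2^{L+1}.$$
>
> 1. Alice tests the copies in order. Her Kraus operator for success is
> $$K=\sum_i\sqrt{a_i}\,|\bar a_i\rangle\langle\bar a_i|\otimes\sum_t2^{-t/2}h(t-\alpha_i)\langle t| .$$
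> She outputs her part of the first successful copy and sends its number modulo $2^k$.
> 2. Bob tests, in order, the copies with that residue. His Kraus operator for success is
> $$G=\sum_j|b_j\rangle\langle b_j|\otimes G_{\beta_j}.$$
> He outputs the registers $BM$ of his first successful copy.

The operator $K$ is a contraction, because $a_i2^{-t}\le1$ for $t\ge\alpha_i$. Define
$$|\Xi\rangle=\sum_{i,j}\sqrt{a_i}\,\langle b_j|a_i\rangle\,|\bar a_i\rangle|b_j\rangle\otimes G_{\beta_j}|h_{\alpha_i}\rangle .$$

**Claim 3.2.** A finite-dimensional version of the protocol outputs a state whose fidelity with any unit vector $|\psi\rangle_{ABM}$ is at least $|\langle\psi|\Xi\rangle|-\eta$.

*Proof.* We have
$$K|S\rangle=R^{-1/2}\sum_i\sqrt{a_i}|\bar a_i\rangle|a_i\rangle|h_{\alpha_i}\rangle .$$
So Alice succeeds on a copy with probability $p_A=1/R$. Given her success, Bob's success on that copy leaves the unnormalized vector $\Xi$. His unconditional success probability on a copy is
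$$p_B\le R^{-1}\sum_j2^{\beta_j+L+1}\le2^{L+2}/R .$$

Condition on Alice's first success being at copy $j_*$. The copies remain independent. Bob tests at most $(j_*-1)/2^k$ earlier copies, and accepts each with probability at most $p_B/(1-p_A)$. Since $\mathbb E(j_*-1)=(1-p_A)/p_A$, he stops too early with probability at most $2^{-k}p_B/p_A\le\eta/2$.

The output therefore dominates $(1-\eta/2)|\Xi\rangle\langle\Xi|$, which gives the bound with $\eta/2$ in place of $\eta$. Restricting to finitely many copies and finitely many values of $t$ causes an arbitrarily small further loss, uniformly in the inputs. ∎

Draw $(i,j)$ with probability $a_i|\langle a_i|b_j\rangle|^2$, and put $Z=\log(a_i/b_j)$ and $D=\alpha_i-\beta_j$. Then $Z$ has law $\nu_{\rho,\sigma}$, and $|D-Z|<1$. If $M$ is trivial and $G_\beta=\langle h_{\beta+c'}|$ for an integer $c'\ge0$, we may take $L=W-1+c'$, and
$$\langle\psi_\rho|\Xi\rangle=\mathbb E\,\langle h_{c'}|h_D\rangle. \tag{1}$$

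*Part 1.* Let $c'$ be an integer nearest to $c/2$. By Fact 2.4, the distance from $Z$ to $[0,c]$ exceeds $u$ with probability at most $2^{1-u}$. Its root mean square is thus at most $2/\ln2<3$. Hence
$$\big(\mathbb E(D-c')^2\big)^{1/2}\le\tfrac c2+3+1+\tfrac12=\tfrac{c+9}2 .$$
Take $h(s)=\sqrt{2/(W+1)}\,\sin\frac{\pi(s+1)}{W+1}$ for $0\le s<W$. Then $\langle h_0|h_1\rangle=\cos\frac\pi{W+1}$, so $\|h_{c'}-h_D\|\le\pi|D-c'|/W$. By (1),
$$\langle\psi_\rho|\Xi\rangle\ge1-\frac{\pi^2(c+9)^2}{8W^2}.$$
Choose $W=\lceil\pi(c+9)(1+\sqrt\varepsilon)/\sqrt{8\varepsilon}\,\rceil$ and $\eta=\varepsilon^{3/2}$. The total error is at most $\varepsilon(1+\sqrt\varepsilon)^{-2}+\varepsilon^{3/2}\le\varepsilon$, and $k$ is as stated.

*Part 2.* Take $c'=0$ and let $h$ be constant on its support. Then $\langle h_0|h_D\rangle\ge1-|D|/W$. Fact 2.4 gives $\mathbb E|Z|\le c+2/\ln2$, so $\mathbb E|D|\le c+4$. With $W=\lceil(c+4)/\varepsilon\rceil+2$ and $\eta=\varepsilon^2/(c+4)$, the error is at most $(c+4)/W+\eta\le\varepsilon$.

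*Part 3.* Take $W=1$, $h(0)=1$, $\eta=\varepsilon/2$, $u=\lceil\log(4/\varepsilon)\rceil$, $L=\lceil c\rceil+u$ and $\Lambda=L+u+1$. Let
$$G_\beta=\sum_{t=\beta-u}^{\beta+L}|t\bmod\Lambda\rangle\langle t|,\qquad|\psi'\rangle=\sum_i\sqrt{a_i}|\bar a_i\rangle|a_i\rangle|\alpha_i\bmod\Lambda\rangle .$$
Each $G_\beta$ is a partial isometry. By Fact 2.4,
$$\langle\psi'|\Xi\rangle=\Pr[-u\le D\le L]\ge1-2^{1-u}\ge1-\varepsilon/2 .$$
So the output has fidelity at least $1-\varepsilon$ with $\psi'$, whose marginal on $B$ is $\rho$.

Bob now measures $M$ in the Fourier basis and sends the outcome, using $\lceil\log\Lambda\rceil$ bits. On $\psi'$, this measurement multiplies each $|\bar a_i\rangle$ by a phase that Alice can compute and undo. The reply thus maps $\psi'$ to $\psi_\rho$, and it does not decrease fidelity. ∎

## 4 Lower bounds for one-way protocols

We first put a one-way protocol with $m$ bits and error $\varepsilon\le1/4$ into a normal form. Index the inputs as $\rho_x$ and $\sigma_y$.

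Let $\varphi_x$ be Bob's state just after he receives the message. Write $\varphi_x=\sum_\mu|\mu\rangle\langle\mu|\otimes\varphi_x^\mu$, where $\mu$ ranges over messages. The sum $\sum_\mu\varphi_x^\mu$ does not depend on $x$. Hence there is a state $\tau_0$ with
$$\varphi_x\le2^m\tau_0\quad\text{for all }x. \tag{2}$$

After adding ancillas, Bob's whole system is $BE$ and his operation is a unitary $U_y$. Let $|\xi_x\rangle_{AA'BE}$ purify the state before he acts. For every allowed pair $(x,y)$, we can write
$$\langle\psi_{\rho_x}|U_y|\xi_x\rangle=F_{xy}|J_{xy}\rangle_{A'E},\qquad F_{xy}\ge1-\varepsilon,$$
with $|J_{xy}\rangle$ a unit vector. Let $J_{xy}$ denote its marginal on $E$. Then $F_{xy}^2J_{xy}\le\operatorname{Tr}_BU_y\varphi_xU_y^\dagger$. Consequently
$$\big\|U_y|\xi_x\rangle-|\psi_{\rho_x}\rangle|J_{xy}\rangle\big\|^2\le2\varepsilon,\qquad J_{xy}\le2^{m+1}\operatorname{Tr}_BU_y\tau_0U_y^\dagger. \tag{3}$$

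**Theorem 4.1.** For every $\gamma\in(0,1)$ there are $\varepsilon_0>0$ and $K>0$ with the following property. If $c\ge1$ is an integer, $0<\varepsilon\le\varepsilon_0$ and $\log N\ge Kc/\sqrt\varepsilon$, then
$$\mathrm C_\infty(N,c,\varepsilon)\ge(1-\gamma)\frac{\pi c}{\sqrt{8\varepsilon}} .$$
This holds even if all inputs are diagonal in the standard basis.

*Proof.* Put
$$\ell=\frac{\pi c}{\sqrt{8\varepsilon}},\qquad\theta=\frac c\ell=\frac{\sqrt{8\varepsilon}}\pi,\qquad q=2^c,\qquad n=\lceil\ell^4\rceil,\qquad T=\lceil K_0/\theta\rceil+1 .$$
The constant $K_0\ge1$ will be chosen at the end, in terms of $\gamma$. Note that $1/\ell\le\theta$. Implied constants in this proof depend only on $\gamma$. Suppose, for a contradiction, that a protocol uses $m\le(1-\gamma)\ell$ bits.

Consider the tree whose nodes are the strings over $[q]$ of length at most $T$. To a node $v$ of depth $t$, associate the state
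$$\pi_v=|v\rangle\langle v|\otimes(I/q)^{\otimes(T-t)}\quad\text{on }(\mathbb C^q)^{\otimes T}.$$
Define a distribution $\mathcal D$ on pairs of nodes $(v,w)$ as follows. Choose a depth uniformly from $\{0,\dots,T-1\}$, and a uniform node $w$ of that depth. With probability $1/2$ set $v=w$. Otherwise let $v$ be a uniform child of $w$.

Draw $(x_1,y_1),\dots,(x_n,y_n)$ independently from $\mathcal D$, and let
$$\rho_x=\frac1n\sum_{i=1}^n|i\rangle\langle i|\otimes\pi_{x_i},\qquad\sigma_y=\frac1n\sum_{i=1}^n|i\rangle\langle i|\otimes\pi_{y_i}.$$
These states always satisfy $\rho_x\le2^c\sigma_y$. The logarithm of their dimension is $\log n+cT=O(K_0\ell)$, which determines $K$.

Let $\tau$ be the average of $\tau_0$ and the maximally mixed state on $BE$. It has full rank. We abbreviate $\nu_{\varphi,\tau}$ to $\nu_\varphi$.

The first claim isolates one block. Its point is that Bob's leftover state $J_w$ does not depend on Alice's node $v$.

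**Claim 4.2.** There are an index $i$, operators $0\le\phi_v\le n2^{m+1}\tau$, unitaries $U_w$ and states $J_w$ such that the states
$$\chi_{w,v}=U_w^\dagger\big(|i\rangle\langle i|\otimes\pi_v\otimes J_w\big)U_w$$
satisfy
$$\mathbb E_{(v,w)\sim\mathcal D}\ d(\phi_v,\chi_{w,v})^2\le\Delta^2,\qquad\Delta=\sqrt{2\varepsilon}+\sqrt{(m+1)/n}.$$

*Proof.* Let $P_i$ project Alice's output onto block $i$. Put
$$\varphi_{x,i}=n\operatorname{Tr}_{AA'}P_i|\xi_x\rangle\langle\xi_x|P_i .$$
This operator does not depend on $y$, and $\varphi_{x,i}\le n\varphi_x\le n2^{m+1}\tau$. The vector $\sqrt nP_i|\psi_{\rho_x}\rangle$ purifies $|i\rangle\langle i|\otimes\pi_{x_i}$. Splitting the first inequality of (3) along the $P_i$ therefore gives
$$\frac1n\sum_id\big(U_y\varphi_{x,i}U_y^\dagger,\ |i\rangle\langle i|\otimes\pi_{x_i}\otimes J_{xy}\big)^2\le2\varepsilon. \tag{4}$$

Write $y_{-i}$ for $y$ without coordinate $i$, and define
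$$\phi_{i,y_{-i},v}=\mathbb E[\varphi_{x,i}\mid x_i=v,\,y],\qquad J_{i,v,y}=\mathbb E[J_{xy}\mid x_i=v,\,y],\qquad J_y=\mathbb E[J_{xy}\mid y].$$
The first of these does not depend on $y_i$, because the blocks are independent. By joint convexity, (4) remains true in expectation when $\varphi_{x,i}$ and $J_{xy}$ are replaced by $\phi_{i,y_{-i},x_i}$ and $J_{i,x_i,y}$.

Given $y$, the coordinates of $x$ are independent. Facts 2.2 and 2.3 and the second inequality of (3) give
$$\frac1n\sum_i\mathbb E\,d(J_{i,x_i,y},J_y)^2\le\frac1n\sum_i\mathbb E\,\mathrm S(J_{i,x_i,y}\|J_y)\le\frac{m+1}n .$$
By the triangle inequality and Minkowski's inequality,
$$\frac1n\sum_i\mathbb E\,d\big(U_y\phi_{i,y_{-i},x_i}U_y^\dagger,\ |i\rangle\langle i|\otimes\pi_{x_i}\otimes J_y\big)^2\le\Delta^2 .$$
Fix $i$ and $y_{-i}$ for which the conditional expectation is at most $\Delta^2$. ∎

Since $\sqrt{2\varepsilon}=\pi\theta/2$ and $(m+1)/n=O(\theta^3)$, we have
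$$4\Delta^2=\pi^2\theta^2\big(1+O(\sqrt\theta)\big). \tag{5}$$

The next claim holds for any full-rank reference state $\tau$.

**Claim 4.3.** Let $\varphi,\chi\ge0$ and $d=d(\varphi,\chi)$. Let $f$ be a smooth real function with compactly supported derivative, and write $f'(z)=\int\hat g(s)e^{\mathrm isz}\,ds$. Then
$$|\nu_\varphi(f)-\nu_\chi(f)|\le d\Big(\sqrt{\nu_\varphi(f^2)}+\sqrt{\nu_\chi(f^2)}\Big)+2\|\hat g\|_1\,d\Big(\sqrt{\operatorname{Tr}\varphi}+\sqrt{\operatorname{Tr}\chi}\Big).$$

*Proof.* By Fact 2.1 there are matrices $\xi,\zeta$ with $\xi\xi^\dagger=\varphi$, $\zeta\zeta^\dagger=\chi$ and $\|\xi-\zeta\|_2=d$. Take singular value decompositions
$$\xi=\sum_i\sqrt{a_i}|u_i\rangle\langle r_i|,\qquad\zeta=\sum_j\sqrt{b_j}|u'_j\rangle\langle r'_j| .$$
Define $\xi_f=\sum_i\sqrt{a_i}\,f(\log a_i-\log\tau)|u_i\rangle\langle r_i|$, and define $\zeta_f$ in the same way. In the Hilbert–Schmidt inner product, $\langle\xi,\xi_f\rangle=\nu_\varphi(f)$ and $\|\xi_f\|_2^2=\nu_\varphi(f^2)$, and likewise for $\zeta$. Thus
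$$\nu_\varphi(f)-\nu_\chi(f)=\operatorname{Re}\langle\xi-\zeta,\xi_f+\zeta_f\rangle+\operatorname{Re}\Gamma,\qquad\Gamma=\langle\zeta,\xi_f\rangle-\langle\zeta_f,\xi\rangle .$$
Cauchy–Schwarz bounds the first term as required. It remains to bound
$$\Gamma=\sum_{i,j}\sqrt{a_ib_j}\,\langle r_i|r'_j\rangle\,\langle u'_j|\big(f(\log a_i-\log\tau)-f(\log b_j-\log\tau)\big)|u_i\rangle .$$

We use two identities:
$$f(z-y)-f(z'-y)=(z-z')\int_0^1\!\!\int\hat g(s)\,e^{\mathrm is(\lambda z+(1-\lambda)z'-y)}\,ds\,d\lambda,$$
$$\sqrt{ab}\,(\log a-\log b)=\frac{a-b}{\ln2}\int\frac\pi2\operatorname{sech}^2(\pi r)\,(a/b)^{\mathrm ir}\,dr .$$
The second holds because the probability density $\frac\pi2\operatorname{sech}^2(\pi r)$ has characteristic function $(u/2)/\sinh(u/2)$.

Put $H=\xi^\dagger\xi-\zeta^\dagger\zeta$, so that $(a_i-b_j)\langle r_i|r'_j\rangle=\langle r_i|H|r'_j\rangle$. Substituting the two identities writes $\Gamma$ as an integral of terms
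$$\operatorname{Tr}\big(e^{-\mathrm is\log\tau}\,W_1HW_2\big)$$
against a complex measure of total variation $\|\hat g\|_1/\ln2$. Here $W_1=\sum_i\omega_i|u_i\rangle\langle r_i|$ and $W_2=\sum_j\omega'_j|r'_j\rangle\langle u'_j|$ for some phases $\omega_i,\omega'_j$, so both are contractions. Therefore $|\Gamma|\le2\|\hat g\|_1\|H\|_1$. Finally, $\|H\|_1\le\|\xi-\zeta\|_2(\|\xi\|_2+\|\zeta\|_2)$. ∎

We will apply Claim 4.3 to functions $f(z)=\Phi(z/\ell)$, where $\Phi$ depends only on $\gamma$. For these, $\|\hat g\|_1=O(1/\ell)=O(\theta)$.

Write $\chi_v=\chi_{v,v}$. If $v$ has parent $w$, write $\chi'_v=\chi_{w,v}$. For $0\le t<T$, define a probability measure $\mu_t$ by
$$\mu_t(\Phi)=\mathbb E_{|v|=t}\ \nu_{\chi_v}\big(\Phi(\cdot/\ell)\big).$$
Let $\bar\mu$ be the average of $\mu_0,\dots,\mu_{T-2}$.

**Claim 4.4.** If $\varepsilon_0$ is small enough, the mass of $\bar\mu$ outside $\mathcal I=[-\gamma/4,\ 1-\gamma/2]$ is $O(\theta)$.

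*Proof.* By Fact 2.4, the mass to the left of $\mathcal I$ is at most $2^{-\gamma\ell/4}=O(\theta)$.

For the other side, fix a smooth $\Psi:\mathbb R\to[0,1]$ that equals $0$ below $1-3\gamma/4$ and $1$ above $1-\gamma/2$. For small $\varepsilon_0$ we have $m+1+\log n\le(1-7\gamma/8)\ell$. Fact 2.4 then gives
$$\nu_{\phi_v}(\Psi(\cdot/\ell))\le2^{-\gamma\ell/8}\operatorname{Tr}\phi_v .$$
Put $d_v=d(\phi_v,\chi_v)$, so that $\sqrt{\operatorname{Tr}\phi_v}\le1+d_v$. Claim 4.3 yields $\nu_{\chi_v}(\Psi(\cdot/\ell))=O(\theta+d_v+d_v^2)$. By Claim 4.2, the average of $d_v^2$ over depths $0,\dots,T-2$ is at most $2T\Delta^2/(T-1)=O(\theta^2)$. ∎

We now compare consecutive depths. For $1\le t\le T-1$, let $e_t^2=\mathbb E_{|v|=t}\,d(\chi'_v,\chi_v)^2$. We have
$$d(\chi'_v,\chi_v)^2\le2d(\phi_v,\chi'_v)^2+2d(\phi_v,\chi_v)^2 .$$
Each possible pair of depths has probability $1/(2T)$ under $\mathcal D$. So Claim 4.2 and (5) give
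$$\frac1{T-1}\sum_{t=1}^{T-1}e_t^2\le\frac{4T\Delta^2}{T-1}=\pi^2\theta^2\big(1+O(\sqrt\theta)\big). \tag{6}$$

Fix a node $w$, and diagonalize $\chi_{w,w}$ using the standard basis for $\pi_w$ and an eigenbasis of $J_w$. The $q$ children $v$ of $w$ partition these eigenvectors. The state $\chi_{w,v}$ keeps those belonging to $v$ and multiplies their eigenvalues by $q=2^c$. Averaging over the children therefore translates $\nu_{\chi_w}$ by exactly $c$. With $\Phi_+(s)=\Phi(s+\theta)$, this says that
$$\mathbb E_{|v|=t}\ \nu_{\chi'_v}\big(\Phi(\cdot/\ell)\big)=\mu_{t-1}(\Phi_+). \tag{7}$$

We use the test function from the classical proof of Wirtinger's inequality. Put $\kappa=\pi/(1-\gamma/8)$, and let $s_0$ be the midpoint of $\mathcal I$. Since $\kappa|\mathcal I|<\pi$, the function
$$\Phi(s)=\kappa\tan\big(\kappa(s-s_0)\big)$$
is smooth on a neighbourhood of $\mathcal I$. Extend it from $\mathcal I$ to a smooth function on $\mathbb R$ with compact support. On $\mathcal I$ we have $\Phi'-\Phi^2=\kappa^2$. By Claim 4.4,
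$$\bar\mu(\Phi'-\Phi^2)\ge\kappa^2-O(\theta). \tag{8}$$

Apply Claim 4.3 to $\chi'_v$ and $\chi_v$, and use $d\sqrt a\le d^2/(2\theta)+\theta a/2$ on both square roots in its first term. Averaging over nodes of depth $t$ and using (7), we get
$$\mu_{t-1}(\Phi_+)-\mu_t(\Phi)-\frac\theta2\Big(\mu_{t-1}(\Phi_+^2)+\mu_t(\Phi^2)\Big)\le\frac{e_t^2}\theta+O(\theta e_t).$$
Now average over $1\le t\le T-1$. Replacing $\mu_t$ by $\mu_{t-1}$ changes this average by $O(1/T)$, by telescoping. Also, $\Phi_+=\Phi+\theta\Phi'+O(\theta^2)$ uniformly. Dividing by $\theta$ and using (6) gives
$$\bar\mu(\Phi'-\Phi^2)\le\pi^2+O\big(\sqrt\theta+1/K_0\big).$$
Since $\kappa>\pi$, this contradicts (8) when $K_0$ is large enough and $\varepsilon_0$ is small enough. ∎

**Corollary 4.5.** For real $1\le c\le\log N$ and $0\le\varepsilon\le1/4$,
$$\mathrm C_\infty(N,c,\varepsilon)=\Theta\big(\min\{\log N,\ c/\sqrt\varepsilon\}\big),$$
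with absolute implied constants and with $c/0=\infty$. Moreover, as $c\to\infty$ and $\varepsilon\to0$ at arbitrary relative rates,
$$\sup_N\mathrm C_\infty(N,c,\varepsilon)=(1+o(1))\frac{\pi c}{\sqrt{8\varepsilon}} .$$

*Proof.* The upper bounds follow from teleportation and Theorem 3.1. The asymptotic lower bound is Theorem 4.1, applied with $\lfloor c\rfloor$.

For the remaining lower bound, first let $\sigma$ be uniform on $q=2^{\lfloor c\rfloor}$ basis vectors, and let $\rho$ be a uniformly random one of them. By (2), Bob's output is the correct basis vector with probability at most $2^m/q$. This must be at least $9/16$, so $m\ge\lfloor c\rfloor$.

Next take $K$ and $\varepsilon_0$ from Theorem 4.1 with $\gamma=1/2$, and put $\varepsilon'=\max\{\varepsilon,(Kc/\log N)^2\}$. If $\varepsilon'\le\varepsilon_0$, that theorem gives $m=\Omega(c/\sqrt{\varepsilon'})$. Otherwise the same bound follows from $m\ge\lfloor c\rfloor$. Finally, $c/\sqrt{\varepsilon'}=\min\{c/\sqrt\varepsilon,\ (\log N)/K\}$. ∎

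### 4.1 The relative entropy promise

A simpler argument shows that the leading term $c/\varepsilon$ in part 2 of Theorem 3.1 is necessary.

**Theorem 4.6.** Let $c\ge1$ and $0<\varepsilon\le1/4$. For all sufficiently large $N$,
$$\mathrm C_1(N,c,\varepsilon)\ge c/\varepsilon-2\log(c/\varepsilon^2)-3 .$$

*Proof.* Choose a rational $p\in[\varepsilon+\varepsilon^2/c,\ \varepsilon+2\varepsilon^2/c]$, and an $n$ for which $pn$ is an integer. Put $q=\lfloor2^{c/p}\rfloor$. Alice receives
$$\rho_x=\frac1n\sum_i|i,x_i\rangle\langle i,x_i|$$
for a uniform $x\in[q]^n$. Let $S\subseteq[n]$ be an independent uniform set of size $pn$. Bob's state $\sigma_y$ is obtained from $\rho_x$ by replacing $|x_i\rangle\langle x_i|$ with $I/q$ for each $i\in S$. Then $\mathrm S(\rho_x\|\sigma_y)=p\log q\le c$.

Let $P_i$ project $A$ onto block $i$, and let $\Pi_{i,x_i}$ project $B$ onto $|i,x_i\rangle$. Expanding $\psi_{\rho_x}$ block by block gives
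$$1-\varepsilon\le F_{xy}\le\frac1{\sqrt n}\sum_{i\notin S}\|P_i\xi_x\|+\Big(\sum_{i\in S}\|\Pi_{i,x_i}U_y\xi_x\|^2\Big)^{1/2}.$$
Since $S$ is independent of $x$, the first term has mean at most $1-p$, by Cauchy–Schwarz. Given $y$, each $x_i$ with $i\in S$ is uniform. By (2), the second term therefore has mean at most $\sqrt{2^m/q}$.

Hence $m\ge\log q+2\log(p-\varepsilon)$. The result follows from $\log q\ge c/p-1\ge c/\varepsilon-3$. ∎

## 5 Correlated sampling of the purification

Let $\varepsilon^*(N,\delta)$ be the infimum of the errors $\varepsilon$ for which $\mathcal T_1$ can be solved in dimension $N$. The protocol may depend on $\delta$. It must work for all pairs with $\|\rho-\sigma\|_1\le\delta$, with no condition on their supports.

**Theorem 5.1.** For $0<\delta\le1$, we have $\sup_N\varepsilon^*(N,\delta)=\Theta(\delta^{2/3})$. The lower bound holds for diagonal inputs in dimension $2\lceil\delta^{-2/3}\rceil$.

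*Proof of the upper bound.* Put $\eta=\delta^{1/3}$, and diagonalize $\rho$ and $\sigma$ as in Section 3. Draw $(i,j)$ with probability $a_i|\langle a_i|b_j\rangle|^2$, now allowing $b_j=0$. Let $Y=\ln(a_i/b_j)\in(-\infty,\infty]$.

**Claim 5.2.** $\mathbb E\min\{1,Y^2/\eta^2\}=O(\delta/\eta)$.

*Proof.* By Fact 2.2, $\mathbb E(1-e^{-Y/2})^2\le\|\sqrt\rho-\sqrt\sigma\|_2^2\le\delta$. So $\Pr[|Y|>1]=O(\delta)$.

For real $s$, with imaginary powers taken on the supports,
$$\operatorname{Tr}\rho^{\mathrm is}(\rho-\sigma)\sigma^{-\mathrm is}=\mathbb E\big[(1-e^{-Y})e^{\mathrm isY};\ Y<\infty\big].$$
The left side has modulus at most $\delta$. Integrating the imaginary part against $\eta e^{-\eta s}ds$ over $s\ge0$ gives
$$\mathbb E\Big[(1-e^{-Y})\frac{\eta Y}{\eta^2+Y^2};\ Y<\infty\Big]\le\delta .$$
The integrand is nonnegative. When $|Y|\le1$, it is at least $\frac\eta4\min\{1,Y^2/\eta^2\}$. ∎

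Let $g\ge0$ be the square root of the quadratic B-spline:
$$g(s)^2=\begin{cases}\frac34-s^2,&|s|\le\frac12,\\[2pt] \frac12\big(\frac32-|s|\big)^2,&\frac12\le|s|\le\frac32,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
The function $g$ is Lipschitz. For every real $s$, the numbers $g(t-s)^2$, $t\in\mathbb Z$, form a probability distribution with mean $s$. Define
$$|g_s\rangle=\sum_tg(t-s)|t\rangle,\qquad|\tilde g_s\rangle=\sum_te^{\eta(t-s)/2}g(t-s)|t\rangle .$$
Then $\|g_s\|=1$, $1\le\|\tilde g_s\|^2\le1+O(\eta^2)$, and $\|\tilde g_s-g_{s'}\|=O(\eta+\min\{1,|s-s'|\})$. Therefore
$$\langle g_{s'}|\tilde g_s\rangle\ge1-O\big(\eta^2+\min\{1,(s-s')^2\}\big). \tag{9}$$
For nonzero eigenvalues, put $s_i=(\ln a_i)/\eta$ and $s'_j=(\ln b_j)/\eta$.

> **Shared resources.** Copies of $R^{-1/2}\sum_u|u,u\rangle\otimes\sum_{t\le2}e^{\eta t/2}|t,t\rangle$, where $R$ is the normalizing constant.
>
> 1. Alice tests the copies in order, with success operator $\sum_i|\bar a_i\rangle\langle\bar a_i|\otimes\langle g_{s_i}|$.
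> 2. Bob tests the copies in order, with success operator $\sum_j|b_j\rangle\langle b_j|\otimes\langle g_{s'_j}|$.
> 3. Each outputs the first copy on which he or she succeeds.

Alice's success leaves the vector $R^{-1/2}\sum_i\sqrt{a_i}|\bar a_i\rangle|a_i\rangle|\tilde g_{s_i}\rangle$. So her success probability $p_A$ lies between $1/R$ and $(1+O(\eta^2))/R$. The same holds for Bob's success probability $p_B$. Joint success leaves a vector $R^{-1/2}|\Xi\rangle$. By (9) and Claim 5.2, the nonnegative number $\lambda=\langle\psi_\rho|\Xi\rangle$ satisfies
$$\lambda=\mathbb E\big[\langle g_{s'_j}|\tilde g_{s_i}\rangle;\ b_j>0\big]\ge1-O(\eta^2+\delta/\eta).$$

As in [AJM+14], consider the first copy on which either party succeeds. The output dominates $|\Xi\rangle\langle\Xi|/(Rp_A+Rp_B-\|\Xi\|^2)$. Its squared fidelity with $\psi_\rho$ is thus at least
$$\frac{\lambda^2}{2+O(\eta^2)-\lambda^2}\ge1-O(\delta^{2/3}).$$
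Truncation to finite resources works as in Claim 3.2. ∎

*Proof of the lower bound.* Put $n=\lceil\delta^{-2/3}\rceil$, $\eta=\delta^{1/3}/4$, $p_0=1/2$ and $p_1=1/2+\eta$. For $x\in\{0,1\}^n$, let
$$\rho_x=\frac1n\sum_i|i\rangle\langle i|\otimes\operatorname{diag}(p_{x_i},1-p_{x_i}).$$
If $x$ and $x'$ differ in at most one coordinate, then $\|\rho_x-\rho_{x'}\|_1\le2\eta/n\le\delta$.

Consider a protocol with error $\varepsilon$. We may assume that $\varepsilon\le1/(200n)$, since otherwise we are done. Dilate the protocol to a shared unit vector $\Omega$ and local isometries $V_x$ and $W_{x'}$. For each pair as above,
$$(V_x\otimes W_{x'})\Omega=\psi_{\rho_x}\otimes J_{xx'}+e_{xx'},\qquad\|J_{xx'}\|=1,\quad\|e_{xx'}\|^2\le2\varepsilon. \tag{10}$$

Let $E_i=|i,0\rangle\langle i,1|$. Define an operator of Alice, an operator of Bob, and a number by
$$X_{x,i}=V_x^\dagger E_iV_x,\qquad Y_{x,i}=W_x^\dagger E_i^\dagger W_x,\qquad r_{x,i}=\sqrt{(1-p_{x_i})/p_{x_i}}\in[1/\sqrt3,1].$$
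Both $E_i\otimes I-r_{x,i}\,I\otimes E_i^\dagger$ and $I\otimes E_i-r_{x,i}\,E_i^\dagger\otimes I$ annihilate $\psi_{\rho_x}$. Also, $\sum_iE_i^\dagger E_i\le I$ and $\sum_iE_iE_i^\dagger\le I$. So (10) with $x'=x$ gives
$$\sum_i\Big(\|(X_{x,i}-r_{x,i}Y_{x,i})\Omega\|^2+\|(Y_{x,i}^\dagger-r_{x,i}X_{x,i}^\dagger)\Omega\|^2\Big)\le16\varepsilon .$$
By averaging, there are $x$ and $x'$, differing exactly in a coordinate $i$, whose $i$-th summands are both at most $32\varepsilon/n$. Write $X,Y,r$ for the objects belonging to $(x,i)$, and $X',Y',r'$ for those belonging to $(x',i)$. By (10), each of these operators and its adjoint maps $\Omega$ to a vector of norm at most $1.1/\sqrt n$.

The number $z=\langle Y'\Omega,X\Omega\rangle$ is the expectation of $E_i\otimes E_i$ in the output on $(x,x')$. By (10), it is within $0.21/n$ of $\sqrt{p_{x_i}(1-p_{x_i})}/n\ge0.43/n$. Hence $|z|\ge1/(5n)$.

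On the other hand, Alice's operators commute with Bob's. Writing $\approx$ for equality up to $O(\sqrt\varepsilon/n)$, we get
$$z\approx\frac r{r'}\langle X'\Omega,Y\Omega\rangle=\frac r{r'}\langle Y^\dagger\Omega,X'^\dagger\Omega\rangle\approx\Big(\frac r{r'}\Big)^2\langle X^\dagger\Omega,Y'^\dagger\Omega\rangle=\Big(\frac r{r'}\Big)^2z .$$
Since $|1-(r/r')^2|\ge2\eta$, it follows that $\eta=O(\sqrt\varepsilon)$. Thus $\varepsilon=\Omega(\delta^{2/3})$. ∎

## 6 Conclusion and open questions

Both protocols of [AJM+14] have versions that keep the purification, and we have determined their optimal performance up to constant factors in the stated ranges. Under the promise $\rho\le2^c\sigma$, one-way compression pays a factor of order $1/\sqrt\varepsilon$ until it reaches the cost of teleportation. A short reply removes this factor. Some questions remain.

1. For a fixed integer $c$ and $\varepsilon\to0$, our bounds place the coefficient of $\pi/\sqrt{8\varepsilon}$ between $c$ and $c+9$. What is its exact value?
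2. How does the forward cost trade off against a reply shorter than the one in Theorem 3.1?
3. What is the cost when Bob also starts with a quantum register entangled with Alice's? This is the situation in the later rounds of a quantum protocol.

## References

[AJM+14] A. Anshu, R. Jain, P. Mukhopadhyay, A. Shayeghi and P. Yao. New one shot quantum protocols with application to communication complexity. arXiv:1404.1366.

[BDM99] V. Bužek, R. Derka and S. Massar. Optimal quantum clocks. *Phys. Rev. Lett.* 82, 1999.

[BNR18] S. Bab Hadiashar, A. Nayak and R. Renner. Communication complexity of one-shot remote state preparation. arXiv:1802.07795.

[BP00] R. Bhatia and K. R. Parthasarathy. Positive definite functions and operator inequalities. *Bull. London Math. Soc.* 32, 2000.

[BR11] M. Braverman and A. Rao. Information equals amortized communication. *FOCS*, 2011.

[DSV13] I. Dinur, D. Steurer and T. Vidick. A parallel repetition theorem for entangled projection games. arXiv:1310.4113.

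[HW03] P. Hayden and A. Winter. Communication cost of entanglement transformations. *Phys. Rev. A* 67, 2003.

[Jai26] R. Jain. Parallel repetition for entangled games via conditional relative entropy. arXiv:2610.21410.

[JRS05] R. Jain, J. Radhakrishnan and P. Sen. Prior entanglement, message compression and privacy in quantum communication. *CCC*, 2005.

[KL26] S. Kundu and O. Lalonde. Near-optimal entanglement-communication tradeoffs for remote state preparation. arXiv:2602.09428.

[LS03] D. W. Leung and P. W. Shor. Oblivious remote state preparation. *Phys. Rev. Lett.* 90, 2003.

[MDS+13] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel. On quantum Rényi entropies: a new generalization and some properties. *J. Math. Phys.* 54, 2013.

[NS09] M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37, 2009.

[PS70] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.

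[Son26] Z. Song. Parallel repetition for entangled games with gap exponent three. Cryptology ePrint Archive, 2026/1702.

[vDH03] W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Phys. Rev. A* 67, 2003.

[Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
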